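# The Age-Memory Trade-off in Read-Copy-Update with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read-Copy-Update (RCU) keeps each old version of a data item until its last reader leaves. With only $K$ buffers the writer must stall, and the times at which it can publish depend on its own earlier publications. This paper determines the resulting age of information. We consider Poisson reads of rate $\lambda\to\infty$, read times with a regular hazard rate and finite moments, exponential write times of any rate, and $\lambda^\delta\le K\le\lambda^{1-\delta}$. When a zero-wait writer fills the memory, we prove that buffers are released as an asymptotically Poisson process of explicit rate. This yields the average age up to a factor $1+o(1)$. Under a tail condition met by phase-type and lognormal read times, we find the least age of any non-preemptive writer to the same accuracy. Zero-wait writing is asymptotically within a factor two of this optimum, and the factor is sharp. For $n$ threads that read back to back with i.i.d. exponential read times, we solve the system exactly for every $K$, obtaining an Erlang-type formula in Stirling numbers.

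## I. Introduction

Processes that share a large data item, such as a map or a camera frame, need its contents to be both consistent and fresh. RCU [1] provides consistency without blocking readers by placing each update in a new copy. Freshness therefore costs memory.

Ramani, Chen and Yates [2] posed this age-memory trade-off. They considered a writer that publishes at rate $\alpha$, with Poisson reads of rate $\lambda$ and exponential $(\mu)$ read times. They showed that the average age is $2/\alpha$ and that the mean number of copies is at most $1+\lambda/\mu$. Their motivation is the memory-constrained device, but their analysis expressly sets the physical memory limit aside. Related work compares RCU with locks [3] and optimizes the reader's sampling times [4]. Work on concurrent data structures gives worst-case space bounds, such as $n+2$ buffers for $n$ readers [5], and precise reclamation algorithms [6]. To our knowledge, none of this work determines the age obtained from a given, smaller number of buffers.

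This paper answers that question in three ways, under the assumptions of Section II: 1) we find the high-load age of the writer of [2] when it has $K$ buffers, for a broad class of read-time distributions, 2) we find the best age that a non-preemptive writer can achieve in that regime, and 3) we solve a finite-population version exactly.

Our asymptotic results say that a memory limit acts like an energy supply. The zero-wait writer behaves like the best-effort energy harvesting source of Yates [7], and the optimal writer uses the waiting rule of [7] and Sun et al. [8]. In those works the supply or rate limit is given from outside. Here the system generates it, and the main task is to prove that it is steady. For this we adapt Brenier's transport-collapse inequality for conservation laws [9]. Entropy methods have also been used for the long-time behavior of many-server fluid models [10].

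Without a memory limit, our exact stationary law is the Ewens distribution, in the form given by the Feller coupling [11]. The new point is that it survives the limit. The proof uses a time reversal related to the continuous-time Chinese restaurant process [12].

### A. Overview of RCU with Finite Memory

A publication *retires* the current version. As in [2], a retired version is reclaimed as soon as no read holds it. A full memory stops the writer until this happens. Each publication thus leads to a later release, which permits another publication.

Rate conservation does not determine the age in this loop. Suppose reads arrive continuously and last exactly one time unit, and writes are instantaneous. Then any pattern of $K-1$ publications repeats forever. Evenly spaced publications give age $1/(2(K-1))$, while a single bunch gives age close to $1/2$ at the same publication rate. We must show that random read times dissolve such bunches. Because a long stall contributes quadratically to the age, we must also show that bunches are extremely rare.

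## II. System Model and Main Results

Reads arrive as a rate $\lambda$ Poisson process. Each locks the current version for an independent time with tail $\bar F(s)=\exp(-\int_0^s h)$. Let $N(t)$ count the current version and the locked retired versions. There are $K\ge2$ buffers, of which $Q(t)=K-N(t)$ are *free*.

A write uses a free buffer and takes an independent exponential $(\alpha)$ time. It then publishes an update stamped with the time at which the write began. Writes are performed one at a time and are not aborted. The age $\Delta(t)$ is $t$ minus the time stamp of the current version.

The *zero-wait writer* writes whenever $Q>0$ and *stalls* when $Q=0$. Equivalently, it publishes at those rings of a rate $\alpha$ Poisson clock at which $Q>0$. For $K=\infty$ this is the writer of [2]. The system regenerates when a publication finds no read in progress, and we study its stationary version. Let $B=\mathrm P[Q=0]$.

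A publication is *effective* if the version it retires is locked, in which case $Q$ falls by one. A read is *sole* if it is the only reader of a retired version. The end of a sole read is a *release*, which raises $Q$ by one. Releases have stochastic intensity
$$R(t)=\sum_{\text{sole reads}}h(\text{elapsed read time}).$$

We also consider general writers, which choose when to start each write, subject to a buffer being free. They may randomize and may know the whole read trace in advance, but they do not know future write times. Let $\Delta^*$ be the infimum of $\limsup_{T\to\infty}T^{-1}\mathrm E\int_0^T\Delta(t)\,dt$ over such writers.

### A. Main Results

Define the rate $r$ by $M(r)=K$, where
$$M(v)=\int_0^\infty\frac{v\lambda\bar F(s)}{v+\lambda\bar F(s)}\,ds,\tag{1}$$
and let $\nu=\min(\alpha,r)$.

**Theorem 1.** *Fix $\delta\in(0,1/2]$ and a read-time distribution with all moments finite, whose hazard rate $h$ is $C^1$ on $[0,\infty)$ with $h$ and $h'$ of at most polynomial growth. Let $\lambda\to\infty$ with $\lambda^\delta\le K\le\lambda^{1-\delta}$, and let $\alpha>0$ vary arbitrarily with $\lambda$.*

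*(a) If $\alpha\ge r/2$, then under the zero-wait writer, for every $p\ge1$,*
$$\|R(t)/\nu-1\|_p=O(\lambda^{-\delta/40}).\tag{2}$$
*On the time scale $1/\nu$, the releases converge to a unit-rate Poisson process.*

*(b) For every $\alpha$, the zero-wait writer has $B=1-\nu/\alpha+o(1)$ and*
$$\mathrm E[\Delta]\sim\frac1\nu+\frac{\alpha^2+\nu^2}{\alpha^2(\alpha+\nu)}.\tag{3}$$

*(c) Suppose also that $sh(s)\to\infty$ as $s\to\infty$. Let $\beta>0$ be the least number with $(\alpha\beta)^2\ge2e^{-\alpha\beta}$ and $\beta+e^{-\alpha\beta}/\alpha\ge1/r$. Then*
$$\Delta^*\sim\frac1\alpha+\beta+r\Big(\frac{e^{-\alpha\beta}}{\alpha^2}-\frac{\beta^2}2\Big).\tag{4}$$
*The zero-wait writer satisfies $\mathrm E[\Delta]\le(2+o(1))\Delta^*$, and the ratio tends to $2$ when $\alpha/r\to\infty$.*

Phase-type and lognormal read times satisfy all of these conditions. For exponential $(\mu)$ reads, $M(v)=(v/\mu)\ln(1+\lambda/v)$. When $\alpha/r\to\infty$, the trade-off is then
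$$\mathrm E[\Delta]\sim\frac{\ln(\lambda/K)}{\mu K},\qquad\Delta^*\sim\frac{\ln(\lambda/K)}{2\mu K}.\tag{5}$$

For the exact result, replace the Poisson arrivals by $n$ threads. Each thread reads for an independent exponential $(\mu)$ time and then immediately starts a new read of the current version. The writer never stalls if $K\ge n+2$. Let ${m\brack k}$ be the number of permutations of $m$ objects with $k$ cycles, and put
$$w_k(m)=\frac1{m!}{m\brack k},\qquad e_k(i)=\sum_{m=0}^iw_k(m)=\frac1{i!}{i+1\brack k+1}.$$

**Theorem 2.** *Consider the $n$-thread model with the zero-wait writer and $2\le K\le n+1$. Let $\theta=\alpha/\mu$ and $Z=\sum_{k=0}^{K-1}\theta^ke_k(n)$.*

*(a) Let $a_j$ be the number of retired versions held by exactly $j$ threads. On the set $\sum_jja_j\le n$, $\sum_ja_j\le K-1$, the stationary law is*
$$\pi(\mathbf a)=\frac1Z\prod_{j=1}^n\frac{(\theta/j)^{a_j}}{a_j!}.\tag{6}$$
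*In particular,*
$$B={n+1\brack K}\theta^K\Big/\sum_{k=1}^K{n+1\brack k}\theta^k.\tag{7}$$

*(b) The average age is*
$$\mathrm E[\Delta]=\frac{2-B}\alpha+\frac{\theta^{K-2}}{\mu Z}\sum_{i=1}^n\frac1i\bigg[\theta e_{K-1}(i)+\sum_{l=0}^{i-1}w_{K-2}(l)\Big(1-\prod_{j=l}^i\frac j{j+\theta}\Big)\bigg].\tag{8}$$

## III. Proof of Theorem 1

We write $Y=\tilde O(u)$ if $\|Y\|_p=O(\lambda^\xi u)$ for every $p\ge1$ and $\xi>0$, uniformly in any indices. Such bounds are preserved by sums, integrals, products, and maxima of polynomially many terms. An event is *negligible* if its probability is $O(\lambda^{-C})$ for every $C$. The variables estimated in this way have polynomially bounded moments, so negligible events can be discarded.

All moments of the read time are finite. Hence there is an integer $H=\lambda^{o(1)}$ such that $\bar F(H)$ and $\int_H^\infty\bar F$ are $O(\lambda^{-C})$ for every $C$. The event that a read longer than $H$ meets a given window of polynomial length is then negligible. Set
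$$\Lambda=\Big(1+\max_{[0,H+1]}(h+|h'|)\Big)\ln\lambda=\lambda^{o(1)},\qquad\epsilon=\lambda^{-\delta/8},\qquad\tau=1/\lceil\sqrt K\rceil.$$
We may thus assume $R\le\Lambda K/\ln\lambda$ throughout such a window.

For large $\lambda$, restricting the integral for $M'$ to $s\le2$ shows that $M'\ge1$ on $[0,\Lambda K]$. Also $M(v)\le vH+o(1)$. Therefore
$$K/(2H)\le r\le K.\tag{9}$$

For $0<v\le\Lambda$ and $0\le s\le H$, define
$$c(s)=\frac{\lambda\bar F(s)}K,\qquad q_v(s)=\Big(\frac{c(s)}{v+c(s)}\Big)^2,\qquad p_v(s)=-q_v'(s)=\frac{2vh(s)}{v+c(s)}\,q_v(s).$$
Using $c'=-hc$, we obtain
$$p_v\le2\Lambda q_v,\qquad|p_v'|=\tilde O(1),\qquad 0\le1-\int_0^Hp_v=\tilde O(\epsilon)\ \text{ for }v\ge\epsilon.\tag{10}$$

Given a function $x(t)\in[0,\Lambda]$, let $\chi_v(t)=\mathbf 1\{x(t)>v\}$ and
$$g_v(t)=\int_0^Hp_v(s)\chi_v(t-s)\,ds,\qquad y(t)=\int_0^\Lambda g_v(t)\,dv,\qquad f(t)=\int_0^\Lambda\!\!\int_0^Hq_v(s)\chi_v(t-s)\,ds\,dv.$$
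Here $Kx$ will be the local rate of effective publications, $Ky$ the release rate, and $Kf$ the memory footprint. Divide time into slots of length $\tau$, starting from $0$, and let $\hat t$ be the start of the slot containing $t$.

**Lemma 1.** *Under the zero-wait writer there is a process $0\le x(t)\le\min(\alpha/K,\Lambda)$ with the following properties. The errors in (i) and (ii) hold for the supremum over any window of polynomial length.*

*(i) $N(\hat t)/K=f(t)+\tilde O(\epsilon)$ and $R(\hat t)/K=y(t)+\tilde O(\epsilon)$. In particular, $f\le1+\tilde O(\epsilon)$.*

*(ii) Whenever $x(t)<\alpha/K$, we have $x(t)=y(t)+\tilde O(\epsilon)$ and $f(t)=1+\tilde O(\epsilon)$.*

*(iii) If $\alpha\le K\epsilon^{-2}$, ineffective publications have rate $\tilde O(K\epsilon)$. If $\alpha>K\epsilon^{-2}$, then $1-B=\tilde O(\epsilon^2)$.*

The Appendix proves the lemma by a coupling within a single slot. The lemma still allows $x$ to oscillate over longer times, which we now rule out.

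### A. Proof of Theorem 1(a)

Let $\langle\cdot\rangle$ denote the time average over $[-\epsilon^{-1/2},0]$. Shifting a function bounded by $\tilde O(1)$ by at most $2H$ changes its average by $\tilde O(\epsilon^{1/2})$.

*Step 1: The functions $g_v$ are mostly close to $0$ or $1$.* By (10), $\langle g_v\rangle=\langle\chi_v\rangle+\tilde O(\epsilon^{1/2})$ for $v\ge\epsilon$. Integrating against $dv$ and $v\,dv$ gives
$$\langle y\rangle=\langle x\rangle+\tilde O(\epsilon^{1/2}),\qquad\Big\langle\int vg_v\,dv\Big\rangle=\langle x^2/2\rangle+\tilde O(\epsilon^{1/2}).\tag{11}$$
Convexity and Lemma 1(ii) give
$$y^2/2-x^2/2\ge x(y-x)=\min(\alpha/K,\Lambda)\,(y-x)+\tilde O(\epsilon).$$
Averaging this and using (11),
$$\Big\langle\int vg_v\,dv-y^2/2\Big\rangle\le\tilde O(\epsilon^{1/2}).\tag{12}$$

Since $0\le g_v\le1$ and $\int g_v\,dv=y$, we also have a quantitative form of the inequality used in [9]:
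$$\int vg_v\,dv-\frac{y^2}2=\int|v-y|\,\big|g_v-\mathbf 1\{v<y\}\big|\,dv\ge\frac14\Big(\int g_v(1-g_v)\,dv\Big)^2.$$
For the last step, note that $|g_v-\mathbf 1\{v<y\}|\ge g_v(1-g_v)$. Moreover, a $[0,1]$-valued function of integral $u$ has first absolute moment at least $u^2/4$ about any point. Together with (12), this yields
$$\int_0^\Lambda\langle g_v(1-g_v)\rangle\,dv=\tilde O(\epsilon^{1/4}).\tag{13}$$

*Step 2: The rate $x$ is nearly constant on some interval of length $H$.* Fix $v\ge\epsilon$. By (10), $\max p_v\ge1/(2H)$ and $p_v$ has Lipschitz constant $\tilde O(1)$. So $p_v\ge\zeta$ on an interval $J\subset[0,H]$ of length $\zeta$, where $1/\zeta=\tilde O(1)$. Because $\int p_v\le1$,
$$g_v(t)(1-g_v(t))\ge\frac12\iint p_v(s)p_v(s')\,|\chi_v(t-s)-\chi_v(t-s')|\,ds\,ds'.\tag{14}$$

Let $\omega_v(d)=\langle|\chi_v(\cdot)-\chi_v(\cdot-d)|\rangle$. This function is even and subadditive up to errors $\tilde O(\epsilon^{1/2})$. For $0\le d\le\zeta/2$, average the inequality
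$$\omega_v(d)\le\omega_v(s+d-s')+\omega_v(s-s')+\tilde O(\epsilon^{1/2})$$
over $s$ in the left half of $J$ and $s'\in J$. By (14),
$$\omega_v(d)\le\tilde O(1)\big(\langle g_v(1-g_v)\rangle+\epsilon^{1/2}\big).$$
Applying subadditivity $\lceil2H/\zeta\rceil$ times extends this bound to all $d\le H$.

Now integrate over $v$ and $d$, and use (13). Levels $v<\epsilon$ contribute $\tilde O(\epsilon)$. It follows that some $t_0\in[-\epsilon^{-1/2},0]$ satisfies
$$\int_0^H|x(t_0-s)-x(t_0)|\,ds=\tilde O(\epsilon^{1/4}).\tag{15}$$

*Step 3: The constant is $z=\nu/K$.* We have $\int_0^xq_v\,dv=xc/(x+c)$. Hence (15) gives
$$f(t_0)=M(Kx(t_0))/K+\tilde O(\epsilon^{1/4}).$$
Since $f\le1+\tilde O(\epsilon)$ and $M'\ge1$, we get $x(t_0)\le r/K+\tilde O(\epsilon^{1/4})$. By Lemma 1(ii), either $x(t_0)=\alpha/K$, or $x(t_0)<\alpha/K$ and $x(t_0)=r/K+\tilde O(\epsilon^{1/4})$. In both cases $x(t_0)=z+\tilde O(\epsilon^{1/4})$.

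*Step 4: Near-constancy persists until time $0$.* Let $d_v(t)=\mathbf 1\{x(t)\le v<z\}$, so that $\int d_v\,dv=(z-x)^+$. Define
$$V(t)=\iint q_v(s)d_v(t-s)\,ds\,dv,\qquad Y(t)=\iint p_v(s)d_v(t-s)\,ds\,dv\le2\Lambda V(t).$$
Since $\chi_v\ge\mathbf 1\{v<z\}-d_v$, we have $y\ge z-Y-\tilde O(\epsilon)$. As $z\le\alpha/K$, Lemma 1(ii) then gives $(z-x)^+\le Y+\tilde O(\epsilon)$. Differentiating the convolution, for almost every $t$,
$$V'(t)\le(z-x(t))^+-Y(t)\le\tilde O(\epsilon).$$
Steps 2 and 3 give $V(t_0)=\tilde O(\epsilon^{1/4})$, and $|t_0|\le\epsilon^{-1/2}$. Thus $V(0)=\tilde O(\epsilon^{1/4})$ and $y(0)\ge z-\tilde O(\epsilon^{1/4})$.

For the upper bound, define $V^+$ like $V$, with $\mathbf 1\{z\le v<x(t)\}$ in place of $d_v(t)$. Then $y\le z+2\Lambda V^+$. If $\nu=\alpha$, then $V^+=0$. If $\nu=r$, then $f=1+V^+-V+\tilde O(\epsilon)$, so $V^+(0)\le V(0)+\tilde O(\epsilon)$.

Lemma 1(i) and stationarity now give, for each $t$,
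$$R(t)=\nu+\tilde O(K\epsilon^{1/4}).\tag{16}$$
When $\alpha\ge r/2$, (9) gives $K/\nu=\tilde O(1)$, and (2) follows.

Finally, we use the time-change theorem [13]. Point processes with no common points, and with continuous compensators tending to infinity, become independent unit-rate Poisson processes when each is run on its own compensator. The resulting processes are independent of the initial history. By (2), the compensator of the releases on the scale $1/\nu$ converges to the identity. This gives the Poisson limit. ∎

### B. Proof of Theorem 1(b)

Let write $j$ last $W_j$ and be followed by an idle time $S_j\ge0$. Put $X_j=W_j+S_j$. The area under the age curve during this cycle is $X_j^2/2+X_{j-1}W_j$, and $W_j$ is independent of $X_{j-1}$. With $\gamma=1/\mathrm E[X]=\alpha(1-B)$,
$$\mathrm E[\Delta]=\frac1\alpha+\frac\gamma2\mathrm E[X^2]=\frac{2-B}\alpha+A_0+A_1,\tag{17}$$
where $A_0=\gamma\mathrm E[S^2]/2$ and $A_1=\gamma\mathrm E[WS]$.

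Let $D$ be the time from $0$ to the next release. Averaging over time, and then applying the Cauchy–Schwarz inequality, gives
$$A_0=\mathrm E[D;\,Q(0)=0],\qquad A_1\le2\sqrt{A_0/\alpha}.\tag{18}$$
Whenever a retired version is locked, $D$ is at most the longest residual read time. The latter has polynomially bounded moments.

Suppose first that $\alpha<r/2$. Then $f\le M(r/2)/K\le1-1/(4H)$ by (9). By Lemma 1(i), the event $Q(0)=0$ is negligible. So $B=o(1)$ and $A_0=o(1/\alpha)$. Equations (17) and (18) give $\mathrm E[\Delta]\sim2/\alpha$, which is (3).

Now suppose that $\alpha\ge r/2$. If $\alpha>K\epsilon^{-2}$, then $\nu/\alpha\to0$, and $B\to1$ by Lemma 1(iii). Otherwise ineffective publications have rate $o(\nu)$. Equate the rates of upward and downward jumps of $Q$, first in total and then between $0$ and $1$. By (2),
$$\alpha(1-B)=\nu+o(\nu),\qquad\alpha\,\mathrm P[Q=1]=\nu B+o(\nu).\tag{19}$$
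In either case $B=1-u+o(1)$, where $u=\nu/\alpha$.

The variable $E=\int_0^DR\,dt$ is unit exponential and independent of the history at time $0$. For $\ell=\epsilon^{-1/8}/\nu$, (16) gives $\int_0^\ell|R-\nu|\,dt=\tilde O(\epsilon^{1/8})$. Hence the event $D>\ell$ is negligible, and outside it $\nu D=E+\tilde O(\epsilon^{1/8})$. Therefore
$$A_0=(1-u+o(1))/\nu.$$
If $u\to0$, then (17) and (18) give $\mathrm E[\Delta]\sim1/\nu$, which is again (3).

By passing to subsequences, it remains to treat $u$ bounded away from zero. The quantity $A_1$ is the expected stall after the write in progress at time $0$, counted as zero if no write is in progress. Let $W'$ be the time to the next ring. This stall equals $(D-W')^+$ if $Q(0)=1$ and that ring is effective, and is zero otherwise.

The ring is effective with probability $1-o(1)$, because $\alpha=o(\lambda)$ and $\alpha\to\infty$. By the time-change theorem, $E$, $W'$ and $Q(0)$ are independent. Using (19),
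$$A_1=\frac1\nu\Big(u(1-u)\frac\alpha{\alpha+\nu}+o(1)\Big).$$
Substituting in (17),
$$\mathrm E[\Delta]\sim\frac{1+u}\alpha+\frac{1-u}\nu+\frac{u(1-u)}{(1+u)\nu}=\frac1\nu+\frac{1+u^2}{\alpha(1+u)}.\qquad∎$$

### C. Proof of Theorem 1(c)

Let $X_\beta=\max(W,\beta)$, where $W$ is exponential $(\alpha)$. Then $\mathrm E[X_\beta]=\beta+e^{-\alpha\beta}/\alpha\ge1/r$, and
$$\phi:=\mathrm E[X_\beta^2/2-\beta X_\beta]=e^{-\alpha\beta}/\alpha^2-\beta^2/2\le0.$$
By the minimality of $\beta$, one of these two inequalities is an equality. The right side of (4) is therefore
$$\frac1\alpha+\beta+r\phi=\frac1\alpha+\frac{\mathrm E[X_\beta^2]}{2\mathrm E[X_\beta]}\ge\frac1\alpha+\frac1{2\nu}.\tag{20}$$
It is asymptotic to $1/(2r)$ when $\alpha/r\to\infty$. The right side of (3) is at most $1/\nu+1/\alpha$. So both claims about the ratio will follow from (4).

Define $L$ by $\lambda\bar F(L)=r$, so that $L\to\infty$. Fix $\xi\in(0,1)$ and put $L'=(1-\xi)L$. The condition $sh(s)\to\infty$ implies
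$$\kappa:=\lambda\bar F(L')/r\to\infty,\qquad\lambda\int_L^\infty\bar F=o(rL).$$
Since $\xi$ is arbitrary, (1) gives $K\sim rL$.

*Lower bound.* Consider any writer with finite average age. Rates below are expected counts on $[0,T]$ divided by $T$, as $T\to\infty$. Finite average age makes the contributions of incomplete cycles to the sums below $o(T)$.

Call a read *long* if it lasts more than $L'$. Long reads arrive at rate $\kappa r$. Mark each gap between consecutive long arrivals that contains a publication. The long reads arriving in a window of length $L'$ are all in progress at its end, so the window contains at most $K-1$ complete marked gaps. Tiling time with such windows shows that marked gaps have rate at most $r'=K/L'\sim r/(1-\xi)$.

Marked gaps cover a fraction $o(1)$ of time. Indeed, those shorter than $1/(r\sqrt\kappa)$ cover at most $r'/(r\sqrt\kappa)$. All longer gaps together cover $(1+\sqrt\kappa)e^{-\sqrt\kappa}$.

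The intervals between marked gaps contain no publications, have rate at most $r'$, and cover a fraction $1-o(1)$ of time. By Cauchy–Schwarz, the average age is at least $(1-o(1))/(2r')$. Letting $\xi\to0$ proves the lower bound when $\alpha/r\to\infty$.

It remains to treat $\alpha=O(r)$. Let $\gamma$ be the upper rate of writes. Each publication after the first in a marked gap comes from a write contained in that gap. Among these writes, those longer than $\xi/\alpha$ have rate $o(\alpha)$, since marked gaps cover $o(1)$ of time. By Wald's identity, writes shorter than $\xi/\alpha$ have rate at most $\xi\gamma$. Thus $\gamma\le r'+\xi\gamma+o(r)$. As $\xi$ is arbitrary, $\gamma\le(1+o(1))r$, uniformly over writers.

Since $X_j\ge W_j$,
$$X_j^2/2\ge\beta X_j+\tfrac12\big[((W_j-\beta)^+)^2-\beta^2\big],$$
and the last term has mean $\phi$. Sum the cycle areas $X_j^2/2+X_{j-1}W_j$ and use Wald's identity. The average age is at least $1/\alpha+\beta+\gamma\phi$. Because $\phi\le0$ and $r|\phi|\le\beta/2$, this is at least $1-o(1)$ times the value in (20).

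*Upper bound.* Consider a virtual writer with unlimited memory and cycles $X_j=(1+\xi)\max(W_j,\beta)$. By (17), its age is at most $1+\xi$ times the value in (20). The real writer follows this schedule. If no buffer is free at a scheduled start, it skips that write and simulates its duration.

At a scheduled start, $N-1$ is at most the number of virtual publications in the last $L$ time units, plus the number of reads older than $L$. The second count is Poisson with mean $o(K)$. For the first count, the cycles are i.i.d. with $\mathrm E[X]\ge(1+\xi)/r$ and $\mathrm E[X^2]\le3\mathrm E[X]^2$. A lower-tail Chernoff bound on their sum shows that this count exceeds $K/(1+\xi/2)$ with probability $e^{-\Omega(K)}$. Each write is therefore skipped with probability $e^{-\Omega(K)}$.

A run of skips ends within one cycle after the reads present at its start have finished. The extra age area is at most the squared total length of the run and its two adjacent cycles. By Cauchy–Schwarz, its expectation per cycle is at most $e^{-\Omega(K)}\lambda^{O(1)}(1+\mathrm E[X])^2=o(\mathrm E[X]^2)$. The real and virtual ages thus agree up to a factor $1+o(1)$. Letting $\xi\to0$ proves (4). ∎

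## IV. Proof of Theorem 2

### A. Proof of Theorem 2(a)

Let $m=\sum_jja_j$, so that $n-m$ threads hold the current version. Let $\mathbf u_j$ be the $j$th unit vector, with $\mathbf u_0=0$. The state moves to $\mathbf a-\mathbf u_j+\mathbf u_{j-1}$ at rate $\mu ja_j$. If $N<K$, a publication moves it to $\mathbf a+\mathbf u_{n-m}$ at rate $\alpha$. We keep this last transition as a self-loop when $m=n$.

For each transition into $\mathbf a$, divide its probability flux under (6) by $\pi(\mathbf a)$. The results are as follows.

| Case | Previous state | Event | Flux divided by $\pi(\mathbf a)$ |
|---|---|---|---|
| $m<n$ | $\mathbf a-\mathbf u_j+\mathbf u_{j+1}$, $j\ge1$ | a read ends | $\mu ja_j$ |
| $m<n$, $N<K$ | $\mathbf a+\mathbf u_1$ | release | $\alpha$ |
| $m=n$ | $\mathbf a-\mathbf u_j$, $j\ge1$ | effective publication | $\mu ja_j$ |
| $m=n$, $N<K$ | $\mathbf a$ | ineffective publication | $\alpha$ |

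Whether $m<n$ or $m=n$, the total is $\mu m+\alpha\mathbf 1\{N<K\}$, which is the total rate out of $\mathbf a$. Thus $\pi$ is stationary, and the table lists the rates of the time-reversed chain. The stationary law is unique because $\mathbf a=0$ is reachable from every state.

Cauchy's formula for the number of permutations of a given cycle type yields
$$\mathrm P[m=i,\ N=k+1]=\theta^kw_k(i)/Z.\tag{21}$$
Summing over $i$ verifies the normalization and gives (7). ∎

### B. Proof of Theorem 2(b)

Identity (17) applies to this model as well. Viewed backward from a stationary instant, $A_0$ is the expected elapsed stall time on the event $N=K$. Likewise, $A_1$ is the expected duration of the last write on that event. We compute both from the reversed chain, started with $N=K$ and $m=i$.

In reversed time, a version with $j$ readers gains one at rate $j\mu$, until $m=n$. A version is then selected, again at rate $\mu$ per reader, and the publication that retired it is undone. The elapsed stall time therefore has mean $\sum_{j=i}^n1/(j\mu)$. By (21),
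$$A_0=\frac{\theta^{K-1}}{\mu Z}\sum_{j=1}^n\frac{e_{K-1}(j)}j.\tag{22}$$

Let $m'$ be the number of threads left on retired versions once this publication is undone. Now $N=K-1$, and the last write extends backward to the next reversed release or publication. By the table, its duration is the minimum of an exponential $(\alpha)$ variable and an independent sum of exponential $(j\mu)$ variables, $m'\le j\le n$. Its mean is
$$\frac1\alpha\Big(1-\prod_{j=m'}^n\frac j{j+\theta}\Big).\tag{23}$$
For $m'\ge1$, the product is the $\theta$th moment of the $m'$th smallest of $n$ independent uniform $(0,1)$ variables.

The growth steps and the final selection are successive draws from a Pólya urn. By exchangeability, the selected version is a size-biased choice from the starting state. Let $l$ be the number of threads on the other retired versions in that state. By (6), the stationary probability of $N=K$ together with the pair $(i,l)$ is
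$$\frac{\theta^{K-1}w_{K-2}(l)}{iZ},\qquad0\le l<i.\tag{24}$$

Given the selection, the $n-i$ growth steps form a Pólya urn with initial weight $l$ for the other versions and $i-l+1$ for the selected one. For $l\ge1$, the same urn describes whether successive new uniform variables fall below or above the $l$th smallest of $i$ given ones. So $m'$ is distributed as the rank, among $n$ uniform variables, of the $l$th smallest of the first $i$.

Ranks are independent of order statistics. Hence the mean of the product in (23) is the $\theta$th moment of the $l$th smallest of $i$ uniform variables, namely $\prod_{j=l}^ij/(j+\theta)$. For $l=0$ both products vanish. Combining this with (24),
$$A_1=\frac{\theta^{K-2}}{\mu Z}\sum_{i=1}^n\frac1i\sum_{l=0}^{i-1}w_{K-2}(l)\Big(1-\prod_{j=l}^i\frac j{j+\theta}\Big).$$
Substituting this and (22) in (17) proves (8). ∎

## V. Numerical Evaluation and Discussion

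In (3) and (4), the memory size and the read workload enter only through $r$. The table evaluates these limiting formulas, with ages in units of $1/r$.

| $\alpha/r$ | 0.5 | 1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Zero-wait | 4.00 | 2.00 | 1.42 | 1.21 | 1.09 | 1.00 |
| Optimal | 3.80 | 1.90 | 1.04 | 0.75 | 0.60 | 0.50 |

To leading order, the age $2/\alpha$ of [2] remains valid up to $\alpha=r$. Beyond that point, faster writes can at most halve the zero-wait age. Pacing a fast writer halves it again. Knowing future reads brings no further leading-order gain.

Theorem 2 covers the small buffer pools that Theorem 1 excludes. Letting $\alpha\to\infty$ in (8) gives
$$\mathrm E[\Delta]\to\frac1{\mu\,e_{K-1}(n)}\sum_{i=1}^n\frac{e_{K-1}(i)}i.$$
For fixed $k$ we have $e_k(n)\sim(\ln n)^k/k!$. So for fixed $K$ and $n\to\infty$, this age is asymptotic to $\ln n/(\mu K)$, which has the same form as (5).

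## VI. Conclusion

In the high-load regime of Theorem 1, a limit of $K$ buffers acts on an RCU writer as a limit $r$ on its publication rate. A zero-wait writer that fills the memory receives its buffers as an asymptotically Poisson stream. Under the tail condition of part (c), it is asymptotically within a factor two of the best non-preemptive writer, although it uses no knowledge of the workload. For identical memoryless threads, the stall probability and the age have exact formulas at every size.

The proofs do not cover power-law read times, Poisson reads with bounded $K$, or threads with unequal rates. They also rely on reclaiming each version when its own readers finish. Implementations that wait for all earlier readers need a separate analysis.

## References

[1] P. E. McKenney and J. D. Slingwine, "Read-copy update: Using execution history to solve concurrency problems," *Parallel and Distributed Computing and Systems*, 1998.

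[2] V. Ramani, J. Chen, and R. D. Yates, "Age-memory trade-off in read-copy-update," arXiv:2402.06860, 2024.

[3] V. Ramani, J. Chen, and R. D. Yates, "Lock-based or lock-less: Which is fresh?" arXiv:2304.11683, 2023.

[4] V. Ramani, I. Seskar, and R. D. Yates, "Efficient and timely memory access," arXiv:2404.14596, 2024.

[5] G. L. Peterson, "Concurrent reading while writing," *ACM Trans. Program. Lang. Syst.*, vol. 5, 1983.

[6] N. Ben-David, G. E. Blelloch, Y. Sun, and Y. Wei, "Multiversion concurrency with bounded delay and precise garbage collection," arXiv:1803.08617, 2018.

[7] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," *Proc. IEEE ISIT*, 2015.

[8] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] Y. Brenier, "Averaged multivalued solutions for scalar conservation laws," *SIAM J. Numer. Anal.*, vol. 21, 1984.

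[10] R. Atar, W. Kang, H. Kaspi, and K. Ramanan, "Large-time limit of nonlinearly coupled measure-valued equations that model many-server queues with reneging," arXiv:2107.05226, 2021.

[11] J. Najnudel and J. Pitman, "Feller coupling of cycles of permutations and Poisson spacings in inhomogeneous Bernoulli trials," arXiv:1907.09587, 2019.

[12] A. Gnedin and D. Stark, "Random permutations and queues," arXiv:2209.12781, 2022.

[13] T. C. Brown and M. G. Nair, "A simple proof of the multivariate random time change theorem for point processes," *J. Appl. Probab.*, vol. 25, 1988.

[14] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, 1956.

## Appendix

*Proof of Lemma 1.* Put $b=K\tau$. The assumptions on $K$ give $b\ge\epsilon^{-4}/2$, $\tau\le\epsilon^4$, $b\tau\le1$ and $K/\lambda\le\epsilon^8$.

We use two standard moment bounds. A binomial or Poisson count of mean $k$ deviates from its mean by $\tilde O(1+\sqrt k)$, and for a Poisson process this holds uniformly along the interval. A counting process with compensator $\tilde O(k)$ has $\tilde O(1+k)$ points. An *edit* of a point set is the insertion or deletion of one point.

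*Step 0: A fast writer uses free buffers quickly.* Suppose $\alpha>\Lambda K$, and let $\alpha'=\min(\alpha,\lambda)\ge\Lambda K$. Divide time into pieces of length $2/\alpha'$. Call a piece *good* if a read of duration greater than $1$ arrives in its first half and the clock rings in its second half. Pieces are good independently, with probability bounded below. A good piece on which $Q>0$ contains an effective publication.

Releases have intensity at most $\alpha'/\ln\lambda$. Apply Chernoff bounds and a union bound over the window. Outside a negligible event, in every interval of length $\ell\ge\ell_0=(\ln\lambda)^2/\alpha'$, good pieces outnumber releases by $\Omega(\alpha'\ell)$.

Since $Q\le K=o(\alpha')$, $Q$ cannot remain positive for a unit of time. Every excursion of $Q$ from zero then lasts at most $\ell_0$, and consequently $Q=\tilde O(1)$.

If $\alpha>K\epsilon^{-2}$, then $\ell_0\le\eta:=\epsilon^2(\ln\lambda)^2/K$. In this case $Q(0)>0$ requires a release in $[-\eta,0]$, which has probability $\tilde O(\epsilon^2)$. This proves the second half of (iii).

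*Definition of $x$.* Fix a slot $I=[u,u+\tau)$, and write $R_u=R(u)$ and $Q_u=Q(u)$. Let
$$\sigma=\begin{cases}0,&\alpha>\Lambda K,\\ \tau,&\alpha\le R_u,\\ \min\{\tau,\ Q_u/(\alpha-R_u)\},&R_u<\alpha\le\Lambda K.\end{cases}$$
Set $Kx=\alpha$ on $[u,u+\sigma)$ and $Kx=R_u$ on the rest of $I$. Then $x\le\min(\alpha/K,\Lambda)$. Whenever $x<\alpha/K$, we have $x=R_u/K$ and $Q_u=\tilde O(b)$. So (ii) will follow from (i).

In Steps 1–3, statements about distributions and independence are conditional on the history at time $u$.

*Step 1: Releases in $I$ are nearly Poisson.* Give each read in progress an independent unit-rate planar Poisson process, and end the read at the first point below its hazard curve. For each read that is sole at time $u$, take the times in $I$ of its points below the constant level given by its hazard at $u$. Their union $\mathcal P$ is Poisson with rate $R_u$. It is independent of the clock and of all later reads.

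Differences between $\mathcal P$ and the releases have three sources.

1. Points may fall between the constant and true hazard curves. Their compensator is at most $K\Lambda\tau^2$.
2. A read may have further points after its first. Only $\tilde O(b)$ of the sole reads have a first point in $I$, so this compensator is $\tilde O(b\tau)$.
3. A read may become sole during $I$ and then end. It becomes sole either when its last companion ends, which has total intensity at most $2\Lambda K$, or at an effective publication. There are $\tilde O(b)$ effective publications in $I$, by counting rings if $\alpha\le\Lambda K$ and by Step 0 otherwise. This compensator is also $\tilde O(b\tau)$.

Hence the releases differ from $\mathcal P$ by $\tilde O(1)$ edits.

*Step 2: Effective publications in $I$ are nearly Poisson.* We construct a Poisson process $\mathcal P'$ of intensity $Kx(\cdot)$, independent of the reads arriving after $u$. The effective publications will be obtained from $\mathcal P'$ by moving each point forward by at most $\eta$ and making $\tilde O(\epsilon b)$ edits.

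If $\alpha>K\epsilon^{-2}$, take $\mathcal P'=\mathcal P$. Within each excursion of $Q$, match releases to effective publications in order. By Step 0 each delay is at most $\eta$. The ends of the slot account for $\tilde O(1)$ further edits.

Suppose $\alpha\le K\epsilon^{-2}$. Regard $Q$ as a queue whose arrivals are the releases and whose service opportunities are the rings at which the current version is locked. A ring in $I$, other than the first, is such an opportunity if a read longer than $1$ has arrived since the previous ring. So all but $\tilde O(1+\alpha^2\tau/\lambda)=\tilde O(\epsilon b)$ rings are opportunities. This proves the first half of (iii).

Adding an initial customer or an arrival changes a queue's departure set by at most one edit. Adding a service opportunity changes it by at most two. In each case the two queue lengths differ by one until an opportunity is used by only one of them, and agree afterwards. Up to $\tilde O(\epsilon b)$ edits, we may therefore use the M/M/1 queue with initial length $Q_u$, arrivals $\mathcal P$, and all rings as opportunities.

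The two Poisson processes deviate from their means by $\tilde O(\sqrt b/\epsilon)=\tilde O(\epsilon b)$. On $[u,u+\sigma)$ the fluid level $Q_u+(R_u-\alpha)(t-u)$ is nonnegative, so only $\tilde O(\epsilon b)$ rings are unused. On this part of the slot, let $\mathcal P'$ consist of all the rings.

If $\sigma<\tau$, then $R_u<\alpha$ and the queue length at $u+\sigma$ is $\tilde O(\epsilon b)$. From that time on, delete each arrival independently with probability $\epsilon$. Replace the queue length by an independent stationary one, which is geometric with mean at most $1/\epsilon$. By Burke's theorem [14], the departures of a stationary M/M/1 queue form a Poisson process at the arrival rate, here $(1-\epsilon)R_u$. Adding an independent Poisson process of rate $\epsilon R_u$ completes $\mathcal P'$. These changes cost $\tilde O(\epsilon b)$ edits.

*Step 3: Counting the versions that survive.* Fix a slot boundary $t$ with $u+\tau\le t\le u+H$. Call a read a *survivor* if it arrives in $I$ and is in progress at $t$. Survivors form a Poisson process of intensity $Kc(t-u')$, $u'\in I$, independent of $\mathcal P'$. Two survivors hold the same version exactly when no effective publication separates them.

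Let $U$ be the number of resulting groups of survivors, and $U_1$ the number of groups of size one. With $x=x(u')$ and $c=c(t-u')$, we claim that
$$U=K\int_I\frac{xc}{x+c}\,du'+\tilde O(\epsilon b),\qquad U_1=K\int_I\frac{x^2c}{(x+c)^2}\,du'+\tilde O(\epsilon b).\tag{25}$$

An edit of the separating points changes either count by at most two. We may thus treat the two parts of $I$ separately and take $x$ constant. The case $x=0$ is immediate. Within $I$, $c$ varies by a factor $1+\tilde O(\tau)$, so a time change with derivative $1+\tilde O(\tau)$ makes the survivors homogeneous. Restoring the homogeneity of $\mathcal P'$ then costs $\tilde O(1)$ edits, and the forward moves are at most $2\eta$.

Extend both processes beyond $I$. The cells between consecutive points of $\mathcal P'$, together with their survivors, are i.i.d. A cell contains $j$ survivors with probability $\frac x{x+c}\big(\frac c{x+c}\big)^j$. An interval of length $\ell\le\tau$ contains $Kx\ell+\tilde O(\sqrt b)$ cells. Binomial concentration proves (25) when the points are not moved.

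To account for the moves, we may assume that they preserve order, since sorting preserves the bound on each move. Call a cell

- *short* if its length is at most $2\eta$;
- *early* if it has a survivor within $2\eta$ of its left end;
- *thin* if at most one of its survivors lies more than $2\eta$ from its left end.

If neither a cell nor its successor is short, the moves can remove only the cell's early survivors and add only its successor's early survivors. The cell's count, truncated at two, then changes only if the cell is thin and one of the two cells is early. The number of affected cells is therefore at most
$$2\,\#\text{short}+2\min(\#\text{early},\#\text{thin})+O(1).$$

A cell is short with probability $\tilde O(\epsilon^2)$ and early with probability at most $c\,\tilde O(\epsilon^2)$. By memorylessness, it is thin with probability at most $\tilde O(\epsilon^2)+2x/(x+c)$. Use the bound for early cells if $c\le1/\epsilon$, and the bound for thin cells otherwise. In both cases $\tilde O(\epsilon b)$ cells are affected, which proves (25).

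*Step 4: Summing over slots.* Sum (25) over the $H/\tau$ slots in $[t-H,t]$. Every group other than the first and last in its slot is the entire set of readers of a retired version. So $N(t)$ is the sum of the counts $U$, up to $O(H/\tau)$. Similarly, $R(t)$ is the sum of the terms $h(t-u)U_1$, up to $\tilde O(1/\tau+K\tau)$. Moreover,
$$\frac{xc}{x+c}=\int_0^xq_v\,dv,\qquad\frac{hx^2c}{(x+c)^2}=\int_0^xp_v\,dv.$$
This gives (i) at slot boundaries. By (10), $f$ and $y$ have Lipschitz constants $\tilde O(1)$, so (i) extends to all times. A window of polynomial length has polynomially many slots, so the bounds hold for the supremum over the window. ∎
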